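# A Sharp Exploration Budget for Mean-Variance Risk Control in Bandits with Free Disposal via Hardy's Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Risk-controlled best arm identification spends $T$ pulls to find the arm of least mean-variance, in order to invest in it. We ask how large $T$ must be for the total payoff of $N$ investment rounds to match the mean-variance of the best arm up to $o(N)$, uniformly over instances and with no condition on the gaps. The number of arms is fixed, the means are bounded, and the standard deviations lie in a positive interval $[\underline\sigma,\bar\sigma]$. When the variances differ and the range of means is large enough, no budget suffices for a learner that commits to an identified arm. Nevertheless, a linear budget suffices for other learners. Consider normal arms with unknown means and variances and risk tolerance $\kappa\ge2\bar\sigma$, and allow the learner to discard part of its final payoff. Then $T=3N$ is enough for every fixed number of arms, and no smaller constant works for all such classes. Without discarding, the best constant lies between 3 and 4. For known variances, with discarding and for any $\kappa>0$, we determine the threshold and the minimax regret per round for every variance profile, in the limit of a large range of means. The threshold plus one is the best constant in a restricted Hardy inequality.**

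***Keywords*—Multi-armed bandits; Risk control; Fixed budget; Hardy's inequality**

## I. Introduction

Best arm identification in Multi-Armed Bandits (MAB) separates learning from earning: the learner explores for $T$ rounds and then acts. Yu, King and Lyu [1] brought risk control into this setting. They score an arm by its mean-variance $\sigma^2-\kappa\mu$ and bound the probability that Successive Rejects misses the best score. Their application is to obtain stable cumulative returns from investments.

A small probability of error does not deliver that goal. The bound becomes empty as the gaps shrink. Moreover, two arms of nearly equal mean-variance can have very different means. A data-dependent choice between them adds a variance of order $N^2$ to a total of $N$ payoffs, whereas either arm alone has variance of order $N$. Hence we ask:

*Which exploration budget lets the total payoff be as good, in mean-variance, as that of the best arm on every instance?*

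It is not clear that any budget does, and Theorem 1 shows that none does if the learner commits to one arm. We prove that for other learners the answer is a sharp threshold in the ratio $\rho=T/N$. Throughout, the number $K$ of arms is fixed, the means lie in $[-B,B]$, and the standard deviations lie in $[\underline\sigma,\bar\sigma]$. A learner has *free disposal* if it may discard part of its final payoff, and is *plain* otherwise.

1. **Known variances (Theorem 2).** With free disposal, the minimax regret per round converges, as $N\to\infty$ and then $B\to\infty$, to
$$\sup_{s:(0,1]\to\{\sigma_1,\dots,\sigma_K\}}\int_0^1\Big[\frac1{1+\rho}\Big(\frac1u\int_0^us\Big)^2-s(u)^2\Big]du .$$
It changes sign at a ratio that is at most 3 and does not depend on $\kappa$. Plain learners need at most $N$ more exploration pulls to reach regret $o(N)$.

2. **Unknown variances (Theorem 3).** For normal arms with $\kappa\ge2\bar\sigma$, the ratio 3 suffices with free disposal, and the ratio 4 suffices without it. Above 3, a learner with free disposal strictly beats the best arm on every instance once $N$ is large. Below 3, every learner has linear worst-case regret if $K$, $B$ and $\bar\sigma/\underline\sigma$ are large enough. The same constants hold for non-normal noise with bounded moments, under a stronger condition on $\kappa/\bar\sigma$.

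The lower bounds hold for every $N$, while the upper bounds are asymptotic. We do not determine the exact threshold for plain learners.

## II. Related Work and Preliminary

We first review earlier work, and then fix notation and define the hardness of a variance profile.

### A. Related Work

Successive Rejects was introduced in [2] and adapted to mean-variance in [1]. Later work treats other risk measures and heavy tails [3]. These results bound the probability of error in terms of the gaps.

Mean-variance regret has been studied in three forms. The empirical variance of the payoff sequence is treated in [4], [5]. The sum of the variances of single rounds is treated in [6], which shows that random decisions near ties force linear regret. Theorem 1 uses that mechanism. Our criterion, the variance of the total payoff, was introduced for bandits in [7], and [6] lists its lower bounds as open. None of these models has a free exploration budget. Free exploration for risk-neutral regret is studied in [8], the variability of pull counts in [9], and risk with known distributions in [10].

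We borrow several classical ideas. Reading the Cramér–Rao bound as a differential inequality is due to Hodges and Lehmann [11], and variance bounds of Cramér–Rao type for adaptive designs appear in [12]. Our sampling proportions follow Neyman [13]. Mean-variance is not monotone, so giving up payoff can improve it [14], [15]. Free disposal is the standard way to account for this.

### B. Notations

Arm $j\in[K]$ has mean $\mu_j$, standard deviation $\sigma_j$ and mean-variance $\omega_j=\sigma_j^2-\kappa\mu_j$, where $\kappa>0$ is given. We write $\omega^*=\min_j\omega_j$ and $\theta=(\mu,\sigma)$. The subscripts min and max denote extreme coordinates, and $\operatorname{sd}$ denotes standard deviation. For $t\ge0$ let
$$M(t)=\max_j(\kappa t\sigma_j-\sigma_j^2)\le\kappa^2t^2/4. \tag{1}$$

### C. Definitions

**Definition 1.** *Let $\mathcal Hs(u)=u^{-1}\int_0^us$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. For $\lambda>0$ put $J_\lambda(s)=\|\mathcal Hs\|^2/\lambda-\|s\|^2$. With suprema over measurable $s:(0,1]\to\{\sigma_1,\dots,\sigma_K\}$, define*
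$$c(\sigma,\lambda)=\sup_sJ_\lambda(s),\qquad \Lambda(\sigma)=\sup_s\frac{\|\mathcal Hs\|^2}{\|s\|^2}.$$

We call $\Lambda(\sigma)$ the hardness. Since $\sigma_{\min}\le\|s\|\le\sigma_{\max}$, the number $c(\sigma,\lambda)$ has the sign of $\Lambda(\sigma)-\lambda$. Hardy's inequality [16, Theorem 327] states that $\|\mathcal Hs\|^2\le4\|s\|^2$ for all $s\in L^2$. Thus $\Lambda(\sigma)\le4$.

**Definition 2.** *A profile is a strictly convex, nondecreasing $C^1$ function $G$ on an interval $[0,\tau]$, with $G(0)=0$ and $G'(\tau)\ge\bar\sigma$.*

## III. Assumptions, Problem and Challenges

### A. Assumptions

1) Pulls of arm $j$ return independent copies of $\mu_j+\sigma_jZ_j$. The law of $Z_j$ is an unknown member of a class $\mathcal Z$ of laws with mean 0 and variance 1. The class contains $\mathcal N(0,1)$, and $\sup_{\mathcal Z}\mathbf E|Z|^q<\infty$ for every $q$. We put $\gamma=\frac12\sup_{\mathcal Z}\operatorname{sd}(Z^2)$. *Normal arms*, the model of [1], means $\mathcal Z=\{\mathcal N(0,1)\}$, for which $\gamma=1/\sqrt2$.

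2) The parameter lies in a known set $\Theta$.

- With *unknown variances*, $\Theta=[-B,B]^K\times[\underline\sigma,\bar\sigma]^K$, where $\underline\sigma>0$.
- With *known variances*, $\Theta=[-B,B]^K\times\{\sigma\}$, where $0<\underline\sigma=\sigma_1\le\dots\le\sigma_K=\bar\sigma$ and $\sigma_1<\sigma_K$. In this case $\sigma$ is never estimated, and all derivatives in $\sigma$ are read as zero.

An instance consists of $\theta\in\Theta$ and the noise laws. Ties between arms are allowed.

### B. Problem Definition

A policy, possibly randomized, makes $T$ exploration pulls and then $N$ investment pulls. It observes every payoff and may adapt throughout. Let $S$ be the sum of the investment payoffs. The policy ends by choosing its payoff $Y\le S$ as a function of the history. It is plain if $Y=S$. Its regret is
$$R=\operatorname{Var}(Y)-\kappa\mathbf EY-N\omega^*,$$
with $R=\infty$ if $Y\notin L^2$. Investing in the best arm throughout gives $R=0$.

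For $T=\lfloor\rho N\rfloor$, let $R_N^*(\rho)$ be the infimum over policies of the supremum of $R$ over instances. Let $R_N^{\rm pl}(\rho)\ge R_N^*(\rho)$ be the same quantity for plain policies. At $\mu=0$, every policy has $\mathbf ES=0$ and $\operatorname{Var}S\ge N\sigma_{\min}^2$. Hence $R_N^{\rm pl}\ge0$.

### C. Challenges

To compete with a risky arm, the expected payoff must follow that arm's mean, and sensitivity to an unknown mean costs variance. To compete with a safe arm, the variance must be small. Thus what a policy does on one instance constrains it on distant instances. We reduce these constraints to one differential inequality along the line $\mu=t\sigma$, and then extend a solution on this line to all instances.

## IV. Algorithm

Our algorithms aim at a total payoff that is a smooth function of the estimated parameters.

### A. Targets

Fix a profile $G$ and $\varepsilon>0$. Put $\delta=\varepsilon(1+\log(K\bar\sigma/\underline\sigma))$, and define
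$$\nu(t,\theta)=\varepsilon\log\sum_je^{(\mu_j-t\sigma_j)/\varepsilon},\qquad g(\theta)=\min_{0\le t\le\tau}\{G(t)+\nu(t,\theta)\}-\delta. \tag{2}$$
Up to smoothing, $\nu$ is the intercept of the lowest line of slope $t$ above the points $(\sigma_j,\mu_j)$.

By strict convexity, the minimizer $t=t(\theta)$ is unique, and therefore continuous in $\theta$. At this minimizer let
$$p_j=e^{(\mu_j-t\sigma_j-\nu)/\varepsilon},\qquad h=\sum_jp_j\sigma_j,\qquad w_j=p_j\sigma_j/h. \tag{3}$$
Both $p$ and $w$ are positive probability vectors. By the envelope theorem, $g$ is $C^1$, with $\partial_{\mu_j}g=p_j$ and $\partial_{\sigma_j}g=-tp_j$.

The cost of estimating a $C^1$ function $f$ of $\theta$ is measured by
$$a_j(f)=\sigma_j\sup_{\mathcal Z}\operatorname{sd}\big(Z\,\partial_{\mu_j}f+\tfrac12Z^2\,\partial_{\sigma_j}f\big),\qquad A(f)=\sum_ja_j(f).$$
Each $a_j$ is a seminorm of $\nabla f$. Let $\Gamma(t)=1$ for known variances, and $\Gamma(t)=\sup_{\mathcal Z}\operatorname{Var}(Z-tZ^2/2)$ otherwise. Then
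$$a_j(g)=p_j\sigma_j\sqrt{\Gamma(t)},\qquad A(g)^2=\Gamma(t)h^2,\qquad 1\le\Gamma(t)\le(1+\gamma t)^2. \tag{4}$$
For normal arms with unknown variances, $\Gamma(t)=1+t^2/2$.

### B. Description of Algorithms

Let $\Theta^+=[-B-1,B+1]^K\times[\underline\sigma/2,2\bar\sigma]^K$. The routine `Sample`$(L,w)$ controls the first $L$ pulls.

1. Pull each arm $\lceil\sqrt N\rceil$ times. Project the empirical means and standard deviations onto $\Theta$ to obtain a pilot estimate $\tilde\theta$.
2. Split the remaining pulls in proportions $w(\tilde\theta)$, up to rounding. Do this separately within exploration and within investment.
3. Compute the empirical means and standard deviations from step 2 alone, and project them onto $\Theta^+$ to obtain $\hat\theta$.

> **Algorithm 1** (free disposal)
>
> 1. **input** $T$, $N$, a profile $G$, and $\varepsilon$
> 2. run `Sample`$(T+N,w)$ with $w$ from (3)
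> 3. **return** $Y=\min\{S,\,Ng(\hat\theta)\}$

A plain policy can reach a target by alternating between a high-mean arm and a low-mean arm. This fails when all means are nearly equal, but then the safest arms are nearly optimal. Algorithm 2 interpolates between the two cases. Given a $C^1$ target $\phi$ and $\eta\in(0,1)$, define the following.

- $v(\theta)$ is the probability vector with $v_j\propto e^{-\sigma_j/\eta}$.
- $D(\mu)$ is the Euclidean distance from $\mu$ to the constant vectors, and $D_0=\eta^2e^{-2/\eta}$.
- $\alpha(\theta)=\chi(D(\mu))$. Here $\chi$ is a $C^1$ function with values in $[0,1]$, equal to 1 on $[0,D_0]$ and to 0 on $[\eta^2,\infty)$, with $|x\chi'(x)|\le\eta$. It exists because $\log(\eta^2/D_0)=2/\eta$.
- $\phi^\circ=(1-\eta)\phi+\eta K^{-1}\sum_j\mu_j$.

> **Algorithm 2** (plain)
>
> 1. **input** $T$, $N$, $\phi$, and $\eta$
> 2. run `Sample`$(T,w)$ with $w_j\propto a_j(\phi)+\eta$
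> 3. split the first $\lfloor\alpha(\hat\theta)N\rfloor$ investment pulls in proportions $v(\hat\theta)$, and set $e\leftarrow0$
> 4. in each remaining round, pull $\arg\max_j\hat\mu_j$ if $e<0$ and $\arg\min_j\hat\mu_j$ otherwise; on observing $X$, set $e\leftarrow e+X-\phi^\circ(\hat\theta)$
> 5. **return** $Y=S$

## V. Theoretical Analyses

### A. Identification Is Not Enough

**Theorem 1.** *Let the variances be known and $B\ge3\sigma_K^2/\kappa$. Let $\sigma'$ be the smallest $\sigma_j$ exceeding $\sigma_1$, and put $\Delta=\sigma'^2-\sigma_1^2$. For every $T$ and $N$, a plain policy that spends all investment pulls on one arm, chosen after exploration, has*
$$\sup R\ge\min\{N\Delta/4,\ N^2\Delta^2/(16\kappa^2)\}.$$

*Proof.* If $I$ is the chosen arm, then $R=N(\mathbf E\omega_I-\omega^*)+N^2\operatorname{Var}(\mu_I)$. Take normal noise and $\mu=t\sigma$, and put $t_0=(\sigma_1+\sigma')/\kappa$.

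At $t=t_0/2$, every arm with $\sigma_j>\sigma_1$ has $\omega_j-\omega^*\ge\Delta/2$. At $t=3t_0/2$, the same holds for every arm with $\sigma_j=\sigma_1$. If $R<N\Delta/4$ at both points, then the continuous function $\mathbb P_t[\sigma_I>\sigma_1]$ equals $1/2$ somewhere between them. At that point $\operatorname{Var}(\mu_I)\ge t^2(\sigma'-\sigma_1)^2/4\ge\Delta^2/(16\kappa^2)$. □

### B. Analysis of the Algorithms

All limits below are taken as $N\to\infty$, uniformly over instances, with the other inputs fixed. An event is *negligible* if its probability is $O(N^{-q})$ for every $q$. By the Cauchy–Schwarz inequality, two variables with $L^4$ norms $O(N)$ that agree outside a negligible event differ by $o(1)$ in $L^2$.

**Lemma 1.** *Run `Sample`$(L,w)$ with $L/N\to\lambda\in(0,\infty)$, where $w$ is continuous and positive on $\Theta$. For each $x>0$, the event $|\tilde\theta-\theta|+|\hat\theta-\theta|>x$ is negligible. For $f\in C^1(\Theta^+)$,*
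$$\mathbf Ef(\hat\theta)=f(\theta)+o(1),\qquad N\operatorname{Var}f(\hat\theta)\le\frac1\lambda\sum_j\frac{a_j(f)^2}{w_j}+o(1),$$
*where $a_j$ and $w_j$ are evaluated at $\theta$. This is uniform over families of functions $f$ with uniformly bounded, equicontinuous gradients.*

*Proof.* Given the pilot, arm $j$ receives a fixed number $n_j=Lw_j(\tilde\theta)+O(\sqrt N)$ of fresh pulls. By compactness, $n_j/N$ is bounded away from zero for large $N$.

Let $\bar Z_j$ and $U_j$ be the averages of $Z$ and $Z^2-1$ over these pulls. The moment assumption gives both of them $L^q$ norms $O(N^{-1/2})$ for every $q$. Before projection,
$$\hat\mu_j=\mu_j+\sigma_j\bar Z_j,\qquad\hat\sigma_j=\sigma_j(1+U_j-\bar Z_j^2)^{1/2}.$$
Since $|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$, we have $\hat\sigma_j-\sigma_j=\sigma_jU_j/2$ up to $O(1/N)$ in every $L^q$. The same computation bounds the pilot error by $O(N^{-1/4})$ in every $L^q$. Markov's inequality gives the first claim. It also shows that the projection onto $\Theta^+$ acts only on a negligible event.

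Uniform continuity of $\nabla f$ now yields
$$f(\hat\theta)-f(\theta)=\sum_j\sigma_j\big(\bar Z_j\,\partial_{\mu_j}f+\tfrac12U_j\,\partial_{\sigma_j}f\big)+o(N^{-1/2})\quad\text{in }L^2.$$
Given the pilot, the summands are independent and centered. The second moment of their sum is therefore at most $\sum_ja_j(f)^2\,\mathbf E[1/n_j]$. Finally, $N\,\mathbf E[1/n_j]\to1/(\lambda w_j(\theta))$. □

**Lemma 2.** *For every profile and every $\theta\in\Theta$, with $t=t(\theta)$,*
$$\underline\sigma\le h\le G'(t),\qquad\kappa g+\omega^*\ge\kappa G(t)-M(t)-\kappa\delta. \tag{5}$$
*For $T=\lfloor\rho N\rfloor$, Algorithm 1 satisfies*
$$\frac RN\le\frac{\Gamma(t)h^2}{1+\rho}-\kappa g-\omega^*+o(1). \tag{6}$$

*Proof.* The objective in (2) has derivative $G'(t)-h$ in $t$. This is nonnegative at $\tau$, since $h\le\bar\sigma$. Hence $h\le G'(t)$ at the minimizer, with equality if $t>0$. Also $\mu_j\le\nu+t\sigma_j$ for all $j$, so $\omega^*\ge-\kappa\nu-M(t)$. This proves (5).

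We next show that the target is affordable. We use three facts:

- $\langle w,\sigma\rangle\ge h$, by the Cauchy–Schwarz inequality;
- $th=tG'(t)\ge G(t)$, by convexity;
- $\sum_jw_j\log(1/p_j)=\sum_jw_j\log(1/w_j)+\sum_jw_j\log(\sigma_j/h)\le\log(K\bar\sigma/\underline\sigma)$.

Since $\mu_j=\nu+t\sigma_j+\varepsilon\log p_j$, they give
$$\langle w,\mu\rangle\ge\nu+G(t)-(\delta-\varepsilon)=g+\varepsilon.$$

The difference $S/N-\langle w(\tilde\theta),\mu\rangle$ is $O(N^{-1/2})$ in every $L^q$. By Lemma 1 and continuity, the event $S<Ng(\hat\theta)$ is negligible. Thus $Y=Ng(\hat\theta)+o(1)$ in $L^2$. Now (6) follows from Lemma 1, because $\sum_ja_j(g)^2/w_j=\Gamma(t)h^2$. □

**Lemma 3.** *Let $\rho>0$. Suppose that for every $x>0$ there is $\phi\in C^1(\Theta^+)$, with gradient bounded independently of $x$, such that on $\Theta$*
$$\mu_{\min}-x\le\phi\le\mu_{\max}+x,\qquad A(\phi)^2/\rho-\kappa\phi-\omega^*\le x. \tag{7}$$
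*Then $R_N^{\rm pl}(\rho)=o(N)$.*

*Proof.* Fix $\eta$, take $\phi$ for $x=\eta D_0/(4K^2)$, and run Algorithm 2. Constants in $O(\eta)$ do not depend on $\eta$ or $N$.

*Steering.* The average of the means is at least $D/K^2$ away from both $\mu_{\min}$ and $\mu_{\max}$. So if $D(\mu)\ge D_0/2$, then
$$\mu_{\min}+x\le\phi^\circ(\theta)\le\mu_{\max}-x. \tag{8}$$
In this case, outside a negligible event determined by exploration, the two arms of step 4 have means at least $x/2$ above and below $\phi^\circ(\hat\theta)$. The drift of $e$ then points toward zero, and
$$\mathbf E[e_{k+1}^4\mid\text{past}]\le e_k^4-2x|e_k|^3+C(1+e_k^2)\le e_k^4+C',$$
with $C,C'$ independent of $N$. Thus the final value of $e$ is $O(N^{1/4})$ in $L^2$. If instead $D(\mu)<D_0/2$, then step 4 is empty outside a negligible event.

In both cases $S=Nf(\hat\theta)+\xi+o(\sqrt N)$ in $L^2$, where $\xi$ is the total noise in step 3 and
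$$f(\theta')=\alpha(\theta')\langle v(\theta'),\mu\rangle+(1-\alpha(\theta'))\phi^\circ(\theta').$$
For fixed $\eta$, these functions, indexed by the true $\mu$, form a family to which Lemma 1 applies.

*Noise.* Given exploration, $\xi$ is centered, so it is uncorrelated with $f(\hat\theta)$. Since $\langle v,\sigma\rangle\le\sigma_{\min}+\eta\log K$, we have $\mathbf E\xi^2/N\le\alpha\sigma_{\min}^2+O(\eta)+o(1)$, where $\alpha=\alpha(\theta)$.

*Estimation.* At $\theta'=\theta$,
$$\nabla f=(1-\alpha)\nabla\phi^\circ+\alpha\sum_j(\mu_j-\mu_{\min})\nabla v_j+(\langle v,\mu\rangle-\phi^\circ)\nabla\alpha.$$
If $\alpha>0$, then $\mu_{\max}-\mu_{\min}\le2D\le2\eta^2$. As $|\nabla v_j|=O(1/\eta)$, the second term is $O(\eta)$. Where $\nabla\alpha\ne0$, (8) holds, so the third term has norm at most $2D\cdot\eta/D$. Therefore $a_j(f)\le(1-\alpha)a_j(\phi)+O(\eta)$. With $w_j=(a_j(\phi)+\eta)/(A(\phi)+K\eta)$, this gives
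$$\sum_ja_j(f)^2/w_j\le(1-\alpha)A(\phi)^2+O(\eta).$$

*Conclusion.* By Lemma 1,
$$\frac RN\le\alpha\big(\sigma_{\min}^2-\kappa\langle v,\mu\rangle-\omega^*\big)+(1-\alpha)\Big(\frac{A(\phi)^2}\rho-\kappa\phi-\omega^*\Big)+O(\eta)+o(1).$$
The first term is at most $2\kappa\eta^2$, and the second is at most $x\le\eta$. Let $N\to\infty$ and then $\eta\to0$. □

### C. Known Variances

**Theorem 2.** *Let the variances be known, and let $\kappa>0$ and $\rho\ge0$.*

*(i) For every $N$,*
$$R_N^*(\rho)/N\ge c(\sigma,1+\rho)-2\sigma_K^2e^{-\kappa B/(2\sigma_K^2)}.$$

*(ii) For every $B$, $\limsup_NR_N^*(\rho)/N\le c(\sigma,1+\rho)$.*

*(iii) If $\rho\ge\Lambda(\sigma)$, then $R_N^{\rm pl}(\rho)=o(N)$ for every $B$.*

*In particular, $\limsup_NR_N^*(\rho)/N\le0$ for all $B$ if and only if $\rho\ge\Lambda(\sigma)-1$.*

*Proof of (i).* Put $\lambda=1+\rho$, and suppose that a policy has $R\le rN$ on all instances, with $r$ finite. Take normal noise and $\mu=t\sigma$, for $0\le t\le B/\sigma_K$.

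Divide each payoff by the standard deviation of the arm pulled. Whatever the policy does, the results $W_1,\dots,W_{T+N}$ are independent $\mathcal N(t,1)$ variables. The payoff $Y$ is a function of these variables and of the policy's random seed, and this function does not depend on $t$.

Let $F(t)=\mathbf E_tY/N$. As an expectation in an exponential family, $F$ is continuous on the interval and smooth in its interior, with $NF'=\operatorname{Cov}_t(Y,\sum_kW_k)$. Since $T+N\le\lambda N$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_tY\ge NF'^2/\lambda$. Also $\omega^*=-M(t)$ and $\mathbf E_0Y\le\mathbf E_0S=0$. Hence
$$F'^2/\lambda-\kappa F+M\le r,\qquad F(0)\le0. \tag{9}$$
In particular, $F$ is Lipschitz.

Fix $s$ as in Definition 1, and write $b=\mathcal Hs$. Put $a=e^{-\kappa B/(2\sigma_K^2)}$ and
$$q(u)=\frac2{\lambda\kappa}\int_u^1\frac{b(z)}z\,dz,\qquad a\le u\le1.$$
Since $b\le\sigma_K$, we have $0\le q\le B/\sigma_K$. Using $2bF'\le b^2+F'^2$, then (9), then $M(q)\ge\kappa qs-s^2$, we obtain
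$$\frac d{du}\big[u\kappa F(q)\big]=\kappa F(q)-\frac{2bF'(q)}\lambda\ge\kappa qs-s^2-\frac{b^2}\lambda-r. \tag{10}$$
Because $(ub)'=s$ almost everywhere, integration by parts gives
$$\int_a^1\kappa qs=-a\kappa q(a)b(a)+\frac2\lambda\int_a^1b^2.$$
Integrating (10) over $[a,1]$ and using $F(0)\le0$, we get
$$(1-a)r\ge\int_a^1\Big(\frac{b^2}\lambda-s^2\Big)+a\kappa\big[F(q(a))-q(a)b(a)\big].$$
By (9), $\kappa F(t)\ge\kappa t\sigma_K-\sigma_K^2-r$. So the last term is at least $-a(\sigma_K^2+r)$. The integral is at least $J_\lambda(s)-a\sigma_K^2$. Thus $r\ge J_\lambda(s)-2a\sigma_K^2$. Taking the supremum over $s$ proves (i).

*Proof of (ii).* For any $\lambda>0$, we construct a profile for which the left side of (9) is constant.

Let $\sigma''$ be the largest $\sigma_j$ below $\sigma_K$, and let $\tau=(\sigma''+\sigma_K)/\kappa$. The maximum in (1) is attained by the $\sigma_j$ closest to $\kappa t/2$; call it $s_0(t)$. This is a nondecreasing step function, it is smaller than $\sigma_K$ on $[0,\tau)$, and $M'=\kappa s_0$ between its jumps. Also $M(\tau)=\kappa\tau\sigma_K-\sigma_K^2$. Solve
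$$G''=\frac{\lambda\kappa}2\Big(1-\frac{s_0}{G'}\Big),\qquad G'(\tau)=\sigma_K \tag{11}$$
backward from $\tau$, keeping $G'$ continuous, and set $G(0)=0$.

On an interval where $s_0$ is constant, $s_0$ is an equilibrium for $G'$, so a solution above it stays above it. In the backward direction $s_0$ only jumps down. Hence the solution exists on $[0,\tau]$, with $s_0<G'\le\sigma_K$ on $[0,\tau)$. It is strictly convex, so it is a profile. By (11), the derivative of $G'^2/\lambda-\kappa G+M$ vanishes between jumps. Thus
$$G'^2/\lambda-\kappa G+M=c_0\quad\text{on }[0,\tau] \tag{12}$$
for a constant $c_0$.

We claim that $c_0\le c(\sigma,\lambda)$. Let $u(t)=\exp\big(-\int_0^t\lambda\kappa/(2G')\big)$. Define $s(u(t))=s_0(t)$ for $t<\tau$, and $s=\sigma_K$ on $(0,u(\tau)]$. Equation (11) gives $(uG')'=u's_0$. Together with $G'(\tau)=\sigma_K$, this shows that $\mathcal Hs(u(t))=G'(t)$. By (12),
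$$\frac d{dt}\big[u\,(c_0+\kappa G-\kappa tG')\big]=u'(c_0+\kappa G-\kappa ts_0)=u'\Big(\frac{G'^2}\lambda-s_0^2\Big).$$
The bracket equals $c_0$ at $t=0$, and $u(\tau)(\sigma_K^2/\lambda-\sigma_K^2)$ at $t=\tau$. Integrating gives $c_0=J_\lambda(s)$, which proves the claim.

Now take $\lambda=1+\rho$. By Lemma 2 with $\Gamma=1$, and by (12), Algorithm 1 has $R/N\le c_0+\kappa\delta+o(1)$. Let $N\to\infty$ and then $\varepsilon\to0$.

*Proof of (iii).* Use the same profile with $\lambda=\rho$, so that $c_0\le0$, and take $\phi=g$. Since $G(t)\ge\sigma_1t$ and $\nu\ge\mu_1-t\sigma_1$, we have $g\ge\mu_1-\delta$. Taking $t=0$ in (2) gives $g\le\mu_{\max}$. By (4), (5) and (12), $A(g)^2/\rho-\kappa g-\omega^*\le\kappa\delta$. The gradient of $g$ is a probability vector, so Lemma 3 applies as $\varepsilon\to0$. □

### D. Unknown Variances

**Theorem 3.** *Let the means and variances be unknown. In (i) and (ii), assume either that the arms are normal and $\kappa\ge2\bar\sigma$, or that $\kappa\ge27\gamma\bar\sigma$.*

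*(i) If $\rho\ge3$, then for all $K$, $B$ and $\underline\sigma$,*
$$\limsup_{N\to\infty}\frac{R_N^*(\rho)}N\le-\Big(\frac14-\frac1{1+\rho}\Big)\underline\sigma^2\le0.$$

*(ii) If $\rho\ge4$, then $R_N^{\rm pl}(\rho)=o(N)$ for all $K$, $B$ and $\underline\sigma$.*

*(iii) For any $\kappa>0$, the conclusion of (ii) holds when $\rho\ge8(1+\gamma\bar\sigma/\kappa)^2$.*

*(iv) For any $\kappa,\bar\sigma>0$ and $0\le\rho<3$, there is $c_1>0$ such that $R_N^*(\rho)\ge c_1N$ for all $N$, whenever $K$ and $B$ are large enough and $\underline\sigma$ is small enough.*

*Proof of (i).* We exhibit a profile satisfying, on $[0,\tau]$,
$$\tfrac14\Gamma(t)G'(t)^2\le\kappa G(t)-\tfrac14\kappa^2t^2, \tag{13}$$
$$\tfrac23\kappa t\le G'(t)\le\kappa t,\qquad\gamma\tau\le\tfrac12. \tag{14}$$

For normal arms, take $G(t)=\kappa(t^2/2-t^4/8)$ and $\tau=2/3$. Then $G''\ge\kappa/3$ and $G'(\tau)=14\kappa/27\ge\bar\sigma$. Inequality (13) reads $(1+t^2/2)(1-t^2/2)^2\le1-t^2/2$, which is true.

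In the general case, take $G(t)=\kappa(t^2/2-2\gamma t^3)$ and $\tau=1/(18\gamma)$. Then $G''\ge\kappa/3$ and $G'(\tau)=\kappa/(27\gamma)\ge\bar\sigma$. With $z=\gamma t\le1/18$, inequality (13) follows from
$$(1+z)^2(1-6z)^2\le(1-5z)^2\le1-8z.$$
In both cases (14) is immediate.

By (1), (5) and (13),
$$\kappa g+\omega^*\ge\tfrac14\Gamma(t)h^2-\kappa\delta. \tag{15}$$
Substitute this into (6) and use $\Gamma(t)h^2\ge\underline\sigma^2$. Let $N\to\infty$ and then $\varepsilon\to0$.

*Proof of (ii).* The target $g$ may lie below every mean, so we raise it. Let $G^*(y)=\max_{0\le t\le\tau}(ty-G(t))$. This function is $C^1$, and its derivative is the maximizer. Put
$$m=-\varepsilon\log\sum_je^{-\sigma_j/\varepsilon},\qquad\phi=g+G^*(m).$$
Then $\sigma_{\min}-\varepsilon\log K\le m\le\sigma_{\min}$. Moreover, $\nabla m$ is a probability vector with $\langle\nabla m,\sigma\rangle\le\sigma_{\min}+\varepsilon\log K$. The gradient of $\phi$ is bounded independently of $\varepsilon$.

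For $t\ge0$, the number $\max_j(\mu_j-t\sigma_j)$ lies between $\mu_{\min}-t\sigma_{\min}$ and $\mu_{\max}-t\sigma_{\min}$. Hence
$$\mu_{\min}-O(\varepsilon)\le\phi\le\mu_{\max}+O(\varepsilon). \tag{16}$$
Since $\bar\sigma\le G'(\tau)\le\kappa\tau$, we may choose $t=\sigma_{\min}/\kappa$ in the definition of $G^*$. As $G(t)\le\kappa t^2/2$, this gives
$$\kappa\phi\ge\kappa g+\tfrac12\sigma_{\min}^2-O(\varepsilon). \tag{17}$$
Let $t_1=(G^*)'(m)\in[0,\tau]$. The triangle inequality gives
$$A(\phi)\le h\sqrt{\Gamma(t)}+\gamma t_1\sigma_{\min}+O(\varepsilon). \tag{18}$$

If $t_1>0$, then $G'(t_1)\le m$. So (14) gives $t_1\le3\sigma_{\min}/(2\kappa)$. Also $h\sqrt{\Gamma(t)}\le\kappa\tau$, by (5), (13) and $G(t)\le\kappa t^2/2$. Squaring (18),
$$A(\phi)^2\le\Gamma(t)h^2+(3\gamma\tau+\gamma^2\tau^2)\sigma_{\min}^2+O(\varepsilon)\le\Gamma(t)h^2+\tfrac74\sigma_{\min}^2+O(\varepsilon).$$
With (15) and (17), this yields $A(\phi)^2/4\le\kappa\phi+\omega^*+O(\varepsilon)$. Lemma 3 now applies for every $\rho\ge4$.

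*Proof of (iii).* Take $G(t)=\kappa t^2/2$ and $\tau=\bar\sigma/\kappa$, and define $\phi$ as above. Inequalities (16)–(18) still hold. By (1), (5) and (17),
$$\kappa\phi+\omega^*\ge\tfrac14h^2+\tfrac12\sigma_{\min}^2-O(\varepsilon).$$
By (4) and (18), $A(\phi)^2\le2(1+\gamma\tau)^2(h^2+\sigma_{\min}^2)+O(\varepsilon)$. Lemma 3 applies for $\rho\ge8(1+\gamma\tau)^2$.

*Proof of (iv).* Revealing the variances can only help the learner, and $\Lambda$ is invariant under scaling. By Theorem 2(i), it suffices to find variance profiles with hardness arbitrarily close to 4. We can then scale them so that $\sigma_K=\bar\sigma$, and take $B$ large.

Fix $\ell>0$, put $x=e^{-\ell}$, and use the standard deviations $x^{-k}$ for $0\le k<K$. Let $s=x^{-k}$ on the block $(x^{2k+2},x^{2k}]$ for $k<K-1$, and let $s=x^{-(K-1)}$ on the remaining interval. Each block contributes $1-x^2$ to $\|s\|^2$, and the remaining interval contributes 1.

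Summing a geometric series shows that $x^k\,\mathcal Hs(x^{2k}u)\to1+x/u$ as $K-k\to\infty$, uniformly for $u\in(x^2,1]$. The contribution of block $k$ to $\|\mathcal Hs\|^2$ therefore tends to
$$\int_{x^2}^1(1+x/u)^2\,du=2(1-x^2)+4\ell x.$$
Averaging over the blocks,
$$\liminf_{K\to\infty}\Lambda(\sigma)\ge2+\frac{2\ell}{\sinh\ell}. \tag{19}$$
The right side tends to 4 as $\ell\to0$. □

## VI. Examples

The following values are computed from Theorem 2. We report no simulations.

**Two arms.** Rearranging $s$ in decreasing order preserves $\|s\|$ and can only increase $\mathcal Hs$. So it suffices to consider $s=\sigma_1+d\,\mathbf 1_{(0,p]}$, where $d=\sigma_2-\sigma_1$. The critical budget ratio with free disposal is
$$\Lambda(\sigma)-1=\max_{0<p\le1}\frac{d^2p(1-p)+2\sigma_1d\,p\log(1/p)}{(1-p)\sigma_1^2+p\sigma_2^2}.$$

**A nearly riskless arm.** For two arms with $\sigma_1\to0$, the constant $c(\sigma,1+\rho)$ tends to
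$$\frac{\sigma_2^2\,(1-\rho)_+^2}{4(1+\rho)}.$$
In this limit, the choice between a bill and a stock requires as many exploration rounds as investment rounds.

**A ladder of risks.** Suppose that each standard deviation is twice the previous one. By (19), the critical ratio exceeds $2.84$ for all large $K$.

## VII. Conclusion

We studied the exploration budget needed to match the best arm in the mean-variance of the total payoff, uniformly over the gaps. Committing to an identified arm fails at every budget, whereas aiming at a smooth payoff target succeeds with a linear budget. With free disposal, the best ratio valid for all fixed $K$, $B$ and $\underline\sigma$ is exactly 3. This holds for known variances, and for unknown variances under the conditions on $\kappa/\bar\sigma$ in Theorem 3. The corresponding ratio for plain policies lies in $[3,4]$.

The exact plain ratio remains open. So do the exact ratio for unknown variances with small $\kappa$, and the case where $K$ grows with $N$.
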